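# Safe Expanding Forecast Horizons for Every Countable Class

Claude

*Autonomous unpublished manuscript*

**Exact critical levels, a one-step criterion, and sharp expansion rates**

Preprint, January 2027

## Abstract

A certifier must approve ever longer horizons of a fixed predictor while bounding, under every candidate law, the probability of an inaccurate approval. Mesawi (2026) decided when this is possible for a family of single-lag binary laws and left general classes open. We solve that problem. For every countable class of positive laws on a finite alphabet, every predictor, and every tolerance, a likelihood-ratio formula gives exactly the error levels that permit fixed-date safety with expansion. A second formula gives the critical level for simultaneous safety with almost-sure expansion. For convergent predictors, feasibility at all tolerances and levels depends only on the candidates' one-step kernels. The two requirements are equivalent in the lag family but not in general. In an explicit family of stationary ergodic Markov classes, the first critical level is zero and the second is $1-e^{-s_*}$, where $s_*$ is the abscissa of convergence of a Dirichlet series. In the lag family, a series test determines the optimal growth of the horizon, including its leading constant.

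## 1 The question and its scope

A predictor supplies a joint law for the next $H$ observations, for every $H$. A certifier knows a list of candidate laws, but not which one generates the data. At each date it announces a horizon up to which the forecast should be within $\tau$ of the true conditional law in total variation. The announcement may be wrong with probability at most $\alpha$, either at each date separately or over all dates together. The question is whether the announced horizons can tend to infinity.

Mesawi (2026, Theorem 3) answers this for one family. Its members are fair coin tossing and, for each $\ell$, a law that copies the bit at lag $\ell$ with bias $b_\ell$. Under either form of safety, expansion is possible exactly when $b_\ell\to0$. For other classes that paper gives a sufficient condition and an obstruction, which do not match. Its first open problem asks which countable classes and convergent predictors permit fixed-date safety with expansion.

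Theorem 3 below solves this problem at every tolerance and error level, without assuming stationarity, singularity, or convergence. It also finds the critical level for simultaneous safety. Theorem 4 gives the general counterpart of the condition $b_\ell\to0$, a criterion that involves neither the predictor nor the horizon.

Sections 5 and 6 give explicit answers in stationary families. Theorem 8 and Corollary 9 determine how fast horizons can expand in the lag family. For $b_\ell=\ell^{-\gamma}/8$, only the order was known. The optimal horizon is asymptotic to $64z^2n^{2\gamma}$ for $\gamma<1/2$ and to $4\gamma z^2n/\log n$ for $\gamma\ge1/2$, where $z$ is the standard normal quantile of order $(1+\tau)/2$. Proposition 11 treats biases that depend arbitrarily on the bits inside the lag. Theorem 12 shows that the two forms of safety then cease to be equivalent, and computes the gap. Section 7 discusses related work and what remains open.

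## 2 The candidate class and the safety requirements

The definitions follow Mesawi (2026). Observations $X_1,X_2,\dots$ lie in a finite alphabet $\mathcal A$, and $\mathcal F_n=\sigma(X_{1:n})$. Write $\mathcal A^+$ for the set of nonempty finite histories. The class $\{P_0,P_1,\dots\}$ consists of *positive* laws, meaning that each gives positive probability to every history. Logarithms are natural.

A predictor $R$ assigns a next-symbol distribution to every history. Let $P_{i,h,H}$ and $R_{h,H}$ be the resulting laws of the next $H$ symbols after $h$, and put
$$d_i(h,H)=d_{\rm TV}(P_{i,h,H},R_{h,H}),\qquad d_i(h,0)=0 .$$
This distance is nondecreasing in $H$. We say that $R$ *converges* under $P_i$ if $d_i(X_{1:n},H)\to0$ $P_i$-almost surely for each $H$. It *strongly merges* under $P_i$ if the convergence is uniform in $H$. These are the merging notions of Kalai and Lehrer (1994) and Blackwell and Dubins (1962), respectively.

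**Definition 1.** A *selector* is a sequence of nonnegative integers $H_n$, each a function of $X_{1:n}$ and a seed $U$. The seed is independent of the data and has the same law under every candidate. Fix $\tau,\alpha\in(0,1)$. The selector is *fixed-date safe* at level $\alpha$ if
$$P_i\{d_i(X_{1:n},H_n)>\tau\}\le\alpha\qquad\text{for all } i,n.$$
It is *simultaneously safe* at level $\alpha$ if
$$P_i\{d_i(X_{1:n},H_n)>\tau\text{ for some }n\}\le\alpha\qquad\text{for all } i.$$

Selectors can be *pooled*. If $H^{(k)}$ is safe at level $\alpha_k$, then $\max_{k\le n}H_n^{(k)}$ is safe in the same sense at level $\sum_k\alpha_k$, because an error of the maximum is an error of one component.

Expansion, $H_n\to\infty$, is required under a positive *target law* $Q$. The open problem concerns $Q=P_0$. Expansion under every candidate corresponds to $Q=M:=\sum_i a_iP_i$, for any positive weights $a_i$ summing to one. Put
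$$Z_i(n)=\frac{P_i(X_{1:n})}{Q(X_{1:n})},\qquad Z_i(\infty)=0 .$$
Let $T$ be a stopping time and $E$ an event determined by the seed and the record through $T$. Summing over the values of $T$ gives
$$\mathbb E_Q[Z_i(T)\mathbf 1_E]=P_i(E\cap\{T<\infty\}).\tag{1}$$

A *prior* is a finitely supported probability vector. A *schedule* is a nondecreasing unbounded sequence $(m_n)$ of nonnegative integers. For a finite measure $\nu$ on $\mathcal A^+$, write $\nu(f)=\sum_h\nu(h)f(h)$.

**Lemma 2.** *Let $\Psi\subseteq[0,1]^{\mathcal A^+}$ be convex and closed under pointwise limits. Let $\mathcal N$ be a nonempty convex set of finite measures on $\mathcal A^+$. If each $\nu\in\mathcal N$ admits some $\psi\in\Psi$ with $\nu(1-\psi)\le a$, then a single $\psi\in\Psi$ has this property for all $\nu\in\mathcal N$.*

*Proof.* Fan's minimax theorem (Fan, 1953, Theorem 2) permits exchanging a minimum over a compact convex set with a supremum over a convex set, for a function that is affine in each argument and continuous in the first. The set $\Psi$ is compact in the product topology. The map $\psi\mapsto\nu(1-\psi)$ is continuous by dominated convergence. □

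## 3 The exact critical levels

Fix the class, $R$, $Q$, and $\tau$. Both critical levels measure how much error probability a mixture of candidates can place on histories where its likelihood ratio to $Q$ is moderate.

For an integer $m\ge1$, define
$$\omega_n(m)=\sup_w\ \mathbb E_Q\min\Big\{m,\ \sum_i w_iZ_i(n)\mathbf 1\{d_i(X_{1:n},m)>\tau\}\Big\},$$
where $w$ ranges over priors. The *fixed-date critical level* is
$$\alpha_{\rm f}=\sup_{m\ge1}\ \limsup_{n\to\infty}\ \omega_n(m).\tag{2}$$

For simultaneous safety, different candidates may use different dates. Given a schedule $(m_n)$, an *error time* for $P_i$ is an $(\mathcal F_n)$-stopping time $T\ge1$ such that $d_i(X_{1:T},m_T)>\tau$ whenever $T<\infty$. A *challenge* is a finite list of triples $(w_k,i_k,T_k)$, where $w$ is a prior and $T_k$ is an error time for $P_{i_k}$. Freezing each likelihood ratio at its error time gives the nondecreasing process
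$$A_n=\sum_k w_kZ_{i_k}(T_k)\mathbf 1\{T_k\le n\},\qquad A_0=0.\tag{3}$$
By (1), $\mathbb E_QA_\infty\le1$. The *simultaneous critical level* is
$$\alpha_{\rm s}=\inf_{\text{schedules}}\ \sup_{\text{challenges}}\ \mathbb E_Q\sum_{n\ge1}(A_n-A_{n-1})\mathbf 1\{A_n\le m_n\}.\tag{4}$$
Both levels lie in $[0,1]$.

**Theorem 3 (Critical levels).** *Fix any countable class of positive laws, any predictor, any positive target law $Q$, and $\tau,\alpha\in(0,1)$.*

*(a) A fixed-date-safe selector at level $\alpha$ with $H_n\to\infty$ in $Q$-probability exists if and only if $\alpha\ge\alpha_{\rm f}$.*

*(b) If $\alpha>\alpha_{\rm s}$, some deterministic selector is simultaneously safe at level $\alpha$ and has $H_n\to\infty$ $Q$-almost surely. If $\alpha<\alpha_{\rm s}$, no selector has these two properties.*

### 3.1 Necessity: rare abstention removes little error

*Proof of necessity in (a).* Take a selector as in (a). Fix $m$, and let $Y$ be the sum inside $\omega_n(m)$. By (1), monotonicity in the horizon, and safety,
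$$\mathbb E_Q[Y\mathbf 1\{H_n\ge m\}]=\sum_iw_iP_i\{d_i(X_{1:n},m)>\tau,\ H_n\ge m\}\le\alpha .$$
Hence $\omega_n(m)\le\alpha+m\,Q(H_n<m)$. The last term tends to zero, so $\alpha_{\rm f}\le\alpha$. □

*Proof of necessity in (b).* Take a simultaneously safe selector at level $\alpha$ that expands $Q$-almost surely, and fix $\varepsilon>0$. Choose $N_1<N_2<\cdots$ such that
$$Q(H_n<k\text{ for some }n\ge N_k)\le\varepsilon2^{-k}/k .$$
Use the schedule $m_n=\#\{k:N_k\le n\}$. Put $V=\sup\{m_n:H_n<m_n\}$, with $\sup\emptyset=0$. The choice of the $N_k$ gives $\mathbb E_QV\le\varepsilon$.

Take any challenge and split the sum in (4). The dates with $H_n\ge m_n$ contribute at most
$$\sum_kw_kP_{i_k}\{T_k<\infty,\ H_{T_k}\ge m_{T_k}\}\le\alpha .$$
Every other contributing date has $A_n\le m_n\le V$. Since $A$ is nondecreasing, its increments at those dates sum to at most $V$. Thus $\alpha_{\rm s}\le\alpha+\varepsilon$. □

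### 3.2 Sufficiency: one abstention rule for all mixtures

Against a known mixture, it is enough to abstain when its likelihood ratio is large. These rules all lie in one compact convex set whose members abstain rarely at late dates. Lemma 2 then produces one rule that works against every mixture.

*Proof of sufficiency in (a).* Fix $n$ and $m$, and let $\Psi=\{\psi:\mathbb E_Q\psi(X_{1:n})\le1/m\}$. For a prior $w$, let $Y$ be as above and put $\nu(h)=Q(h)Y(h)$ on $\mathcal A^n$. These measures form a convex set. Since $\mathbb E_QY\le1$, the function $\psi=\mathbf 1\{Y>m\}$ belongs to $\Psi$. It satisfies
$$\nu(1-\psi)=\mathbb E_Q[Y\mathbf 1\{Y\le m\}]\le\omega_n(m).$$
Lemma 2 gives $\psi_{n,m}\in\Psi$ such that
$$\mathbb E_i\big[(1-\psi_{n,m}(X_{1:n}))\,\mathbf 1\{d_i(X_{1:n},m)>\tau\}\big]\le\omega_n(m)\qquad\text{for every }i .$$

If $\alpha\ge\alpha_{\rm f}$, a sufficiently slow schedule has $m_n\ge1$ and $\omega_n(m_n)\le\alpha+1/m_n$ for all large $n$. Let $U$ be uniform on $[0,1]$. At those dates, approve $m_n$ when
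$$U\le\frac{\alpha}{\alpha+1/m_n}\,\big(1-\psi_{n,m_n}(X_{1:n})\big).$$
In all other cases set $H_n=0$. Each error probability is at most $\alpha$, and the $Q$-probability of approval tends to one. □

*Proof of sufficiency in (b).* Choose a schedule and $a\in(0,\alpha)$ such that the supremum in (4) is at most $a$. Let $\Psi$ consist of the functions satisfying
$$\mathbb E_Q\sup_{n\ge N}\psi(X_{1:n})\le1/m_N\qquad\text{whenever }m_N\ge1.\tag{5}$$
This set is convex, and it is closed by Fatou's lemma. A challenge defines a finite measure by
$$\nu(f)=\sum_kw_k\,\mathbb E_{i_k}[f(X_{1:T_k});\,T_k<\infty]=\mathbb E_Q\sum_n(A_n-A_{n-1})f(X_{1:n}).\tag{6}$$
Concatenating lists shows that these measures form a convex set.

Given a challenge, put $\psi(X_{1:n})=\mathbf 1\{A_n>m_n\}$. Then $\nu(1-\psi)\le a$. Also, $\sup_{n\ge N}\psi(X_{1:n})\le\mathbf 1\{A_\infty>m_N\}$, so Markov's inequality gives (5). Lemma 2 therefore supplies one $\psi\in\Psi$ with
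$$\mathbb E_i[1-\psi(X_{1:T});\,T<\infty]\le a$$
for every $i$ and every error time $T$ for $P_i$.

Set $H_n=m_n\mathbf 1\{1-\psi(X_{1:n})\ge a/\alpha\}$. The first date $T$ with $d_i(X_{1:T},H_T)>\tau$ is an error time for $P_i$. Hence $(a/\alpha)P_i(T<\infty)\le a$, which is simultaneous safety. By (5), $\psi(X_{1:n})\to0$ $Q$-almost surely, so $H_n=m_n$ eventually. □

## 4 A one-step criterion on the class alone

When safety is wanted at every tolerance and level, the predictor and the horizon drop out. Write
$$\Delta_{ij}(h)=d_{\rm TV}(P_{i,h,1},P_{j,h,1}).$$
Fix an index $j$, a number $\varepsilon\in(0,1)$, and a set of dates $\mathcal T$. Let $T_i$ be the first $n\in\mathcal T$ with $\Delta_{ij}(X_{1:n})>\varepsilon$, and define
$$\Gamma_{j,\varepsilon}(\mathcal T)=\sup_w\ \mathbb E_j\min\Big\{1,\ \sum_iw_i\frac{P_i(X_{1:T_i})}{P_j(X_{1:T_i})}\mathbf 1\{T_i<\infty\}\Big\}.$$
This quantity is small when, under every prior, the rivals of $P_j$ have little likelihood left at the moments they first disagree with it.

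**Theorem 4 (One-step criterion).** *Let $\mathcal J$ be a nonempty set of indices, and let $R$ converge under $P_j$ for each $j\in\mathcal J$.*

*(a) Fixed-date-safe selectors expanding in probability under every $P_j$, $j\in\mathcal J$, exist for all $\tau,\alpha$ if and only if*
$$\Gamma_{j,\varepsilon}(\{n\})\to0\qquad\text{for all }j\in\mathcal J\text{ and }\varepsilon\in(0,1).$$

*(b) Simultaneously safe selectors expanding almost surely under every $P_j$, $j\in\mathcal J$, exist for all $\tau,\alpha$ if and only if*
$$\Gamma_{j,\varepsilon}([n,\infty))\to0\qquad\text{for all }j\in\mathcal J\text{ and }\varepsilon\in(0,1).$$

*In both parts the selectors can be deterministic.*

For a set $G\subseteq\mathcal A^+$, define the events
$$F=\{X_{1:t}\notin G\text{ for some }t\in\mathcal T\},$$
$$F_i=\{X_{1:t}\in G\text{ and }\Delta_{ij}(X_{1:t})>\varepsilon\text{ for some }t\in\mathcal T\}.$$

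**Lemma 5.** *(a) For some $G$, both $P_j(F)$ and $\sup_iP_i(F_i)$ are at most $2\Gamma_{j,\varepsilon}(\mathcal T)$.*

*(b) For any $G$, if $h\in\mathcal A^n$ and $\{n,\dots,n+m-1\}\subseteq\mathcal T$, then*
$$d_{\rm TV}(P_{i,h,m},P_{j,h,m})\le m\varepsilon+P_j(F\mid h)+P_i(F_i\mid h).$$

*Proof.* (a) Take $Q=P_j$ and abbreviate $\Gamma=\Gamma_{j,\varepsilon}(\mathcal T)$. Let $\Psi$ consist of the functions that do not decrease when a history is extended and that satisfy $\mathbb E_j\sup_n\psi(X_{1:n})\le\Gamma$. This set is convex and closed.

For a prior $w$, form $A$ and $\nu$ from the triples $(w_i,i,T_i)$ by (3) and (6). Put $\psi(X_{1:n})=\mathbf 1\{A_n>1\}$. Both $\mathbb E_j\sup_n\psi(X_{1:n})$ and $\nu(1-\psi)$ are at most $\mathbb E_j\min\{1,A_\infty\}\le\Gamma$. Lemma 2 gives one $\psi\in\Psi$ with $\mathbb E_i[1-\psi(X_{1:T_i});\,T_i<\infty]\le\Gamma$ for all $i$.

Take $G=\{\psi<1/2\}$. By monotonicity of $\psi$, the event $F_i$ forces $T_i<\infty$ and $X_{1:T_i}\in G$. Markov's inequality gives both bounds.

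(b) Generate the two futures one symbol at a time, using a maximal coupling while they agree. The probability that they first separate within $m$ steps from a common history with $\Delta_{ij}\le\varepsilon$ is at most $m\varepsilon$. For any other first separation within $m$ steps, the common history either lies outside $G$, or lies in $G$ and has $\Delta_{ij}>\varepsilon$. In the first case the $P_j$-path belongs to $F$. In the second case the $P_i$-path belongs to $F_i$. □

*Proof of Theorem 4. Necessity.* Take a selector with tolerance $\varepsilon/2$ and level $\alpha$. Put $E_t=\{H_t\ge1,\ d_j(X_{1:t},1)\le\varepsilon/2\}$. On $E_t\cap\{T_i=t\}$, the approval is an error under $P_i$. Let $\mathcal T=\{n\}$ in (a) and $\mathcal T=[n,\infty)$ in (b). The relevant form of safety and (1) give
$$\Gamma_{j,\varepsilon}(\mathcal T)\le\alpha+P_j(E_t\text{ fails for some }t\in\mathcal T).$$
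The last term tends to zero with $n$, and $\alpha$ is arbitrary.

*Sufficiency.* Fix $j\in\mathcal J$, $m\ge1$, and $0<\eta\le\tau/4$. Put $\varepsilon=\tau/(4m)$.

In (b), choose $N$ with $2\Gamma_{j,\varepsilon}([N,\infty))\le\eta^2$. At all dates $n\ge N$, use $\mathcal T=[N,\infty)$ and the set $G$ from Lemma 5(a). In (a), use $\mathcal T=\{n,\dots,n+m-1\}$ at date $n$. Let $G$ agree, on histories of length $t$, with the set that Lemma 5(a) provides for $\{t\}$. In either case, at all sufficiently late dates,
$$P_j(F)\le\eta^2,\qquad \sup_iP_i(F_i)\le\eta^2 .$$

At those dates, approve $m$ if $P_j(F\mid\mathcal F_n)\le\eta$ and $d_j(X_{1:n},m)\le\tau/4$. Otherwise abstain. By Lemma 5(b), an approval satisfies
$$d_i(X_{1:n},m)\le3\tau/4+P_i(F_i\mid\mathcal F_n).$$
An error under $P_i$ therefore requires $P_i(F_i\mid\mathcal F_n)>\eta$.

In (a), Markov's inequality gives fixed-date safety at level $\eta$. It also shows that the $P_j$-probability of approval has lower limit at least $1-\eta$. In (b), the events $F$ and $F_i$ do not depend on $n$. Doob's maximal inequality gives simultaneous safety at level $\eta$, and approval at all late dates with $P_j$-probability at least $1-\eta$.

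Pool these rules over $(j,m)$, with levels $\eta_{j,m}$ summing to at most $\alpha$. Since $\eta_{j,m}\to0$ as $m\to\infty$, the pooled selector expands in the required sense under each $P_j$. □

## 5 Sharp expansion rates in the lag family

In this section and the next, the alphabet is binary and $P_0$ is fair coin tossing. Likelihood ratios $Z_\ell$ are taken relative to $P_0$.

In the *lag family*, $P_\ell$ starts with $\ell$ fair bits. Each later bit equals the bit $\ell$ places earlier with conditional probability $1/2+b_\ell$, where $0<b_\ell\le1/8$. These are distinct stationary ergodic Markov laws with uniform $\ell$-blocks (Mesawi, 2026, Lemma 1). The next lemma isolates an argument from Theorem 16 of that paper.

**Lemma 6.** *Let $P_0,P_1,\dots$ be distinct, positive, stationary Markov laws of finite order. For $i\ne j$, $P_i(X_{1:n})/P_j(X_{1:n})\to0$ $P_j$-almost surely. Suppose also that $Z_\ell(n)\le e^{n\lambda_\ell}$ on all histories, with $\lambda_\ell\to0$. Then for $j\ge1$ the convergence is uniform in $i\ne j$.*

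*Proof.* Distinct ergodic laws are singular, which gives the first claim. For $j\ge1$, the ergodic theorem gives $n^{-1}\log Z_j(n)\to c_j>0$ under $P_j$. Eventually the ratio is at most $e^{-nc_j/4}$ for all $i$ with $\lambda_i\le c_j/2$. Only finitely many other indices remain. □

The earlier equivalence now follows from the general theorems. Let $R$ converge under every candidate. If $b_\ell\to0$, only finitely many lags contribute to $\Gamma_{0,\varepsilon}$. Lemma 6 with $\lambda_\ell=2b_\ell$ then verifies Theorem 4(b) for every $j$. If $b_\ell\not\to0$, then by (8) below some fixed horizon $m$ separates $P_\ell$ from $P_0$ by at least $(1+\tau)/2$ at date $\ell$, for infinitely many $\ell$. Since $Z_\ell(\ell)=1$, point priors give $\alpha_{\rm f}=1$ for $Q=P_0$.

### 5.1 Mixtures of lags observed for unequal times

Let $\kappa_\ell$ be the relative entropy of Bernoulli$(1/2+b_\ell)$ with respect to Bernoulli$(1/2)$. Then $\kappa_\ell\ge2b_\ell^2$, with asymptotic equality as $b_\ell\to0$. With $\sigma_u=2X_u-1$,
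$$Z_\ell(\ell+t)=\prod_{u=1}^t(1+2b_\ell\sigma_u\sigma_{u+\ell}).$$
Under $P_\ell$ the factors are independent. The logarithm of each has mean $\kappa_\ell$ and variance $(1-4b_\ell^2)\operatorname{artanh}^2(2b_\ell)\le4b_\ell^2\le2\kappa_\ell$. For $I=t\kappa_\ell$, Chebyshev's inequality gives
$$P_\ell\{|\log Z_\ell(\ell+t)-I|\ge x\}\le2I/x^2\qquad(x>0).\tag{7}$$

**Lemma 7.** *For all $\varepsilon,\delta>0$ there is $K\ge2$, independent of the amplitudes, with the following property. Let $S$ be a finite set of lags, let $t_\ell\ge0$ be integers, and put $I_\ell=t_\ell\kappa_\ell$. If $\sum_{\ell\in S}e^{-(1+\varepsilon)I_\ell}\ge4K$, then some prior $w$ on $S$ satisfies*
$$\mathbb E_0\Big|\sum_\ell w_\ell Z_\ell(\ell+t_\ell)-1\Big|\le\delta .$$

*Proof.* Write $Z_\ell=Z_\ell(\ell+t_\ell)$. Delete the lags $\ell\le K$ and those with $I_\ell>2\log\ell$. This lowers the sum by at most $K+2\le2K$. Divide the remaining lags into those with $t_\ell\le\ell$ and those with $t_\ell>\ell$. Keep a group whose sum $W$ is at least $K$.

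*Cross moments.* Take retained lags $\ell<k$. We start from the cycle expansion of Mesawi (2026, Proposition 9). Form the graph with edges $\{u,u+\ell\}$, $1\le u\le t_\ell$, of weight $2b_\ell$, and edges $\{u,u+k\}$, $1\le u\le t_k$, of weight $2b_k$. The weight of an edge set is the product of its edge weights. Expanding $Z_\ell Z_k$ shows that its mean is the total weight of the edge sets with all degrees even. Each such set is a union of edge-disjoint cycles. Hence $\mathbb E_0Z_\ell Z_k\le e^\rho$, where $\rho$ is the total weight of all cycles.

The largest vertex $v$ of a cycle has neighbors $v-\ell$ and $v-k$ on that cycle. Therefore
$$k<v\le\min\{\ell+t_\ell,\ k+t_k\}.$$

In the first group, $v\le2\ell$. Every edge of the cycle then joins $[1,\ell]$ to $(\ell,2\ell]$. In a suitable orientation the steps alternate between $+k$ and $-\ell$, so the walk cannot close. Thus $\rho=0$.

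In the second group, the existence of a cycle forces $t:=\min\{t_\ell,t_k\}>k/2$. Put $b=\max\{b_\ell,b_k\}$. Both $t_\ell b_\ell^2$ and $t_kb_k^2$ are at most $\log k$. Hence $tb_\ell b_k\le\log k$ and $b^2\le2(\log k)/k$. There are at most $t$ choices of $v$. All degrees are at most four, so at most $3^{p-1}$ paths of $p$ edges complete the cycle from $v-\ell$ to $v-k$. Since $b\le1/8$,
$$\rho\le4tb_\ell b_k\sum_{p\ge1}3^{p-1}(2b)^p\le32\,b\log k\le\frac{46(\log k)^{3/2}}{\sqrt k}.$$
In both groups, $\rho\le\rho_K$ for a universal sequence $\rho_K\to0$.

*Truncation.* Put $w_\ell=e^{-(1+\varepsilon)I_\ell}/W$ on the retained group, and
$$\bar Z_\ell=Z_\ell\mathbf 1\{w_\ell Z_\ell\le W^{-1/2}\},\qquad \bar Y=\sum_\ell w_\ell\bar Z_\ell .$$
By (7),
$$\mathbb E_0(Z_\ell-\bar Z_\ell)\le\frac{2I_\ell}{(\varepsilon I_\ell+\frac12\log W)^2}\le\frac1{\varepsilon\log W}.$$
The diagonal terms of $\mathbb E_0\bar Y^2$ sum to at most $W^{-1/2}$, and the other terms sum to at most $e^{\rho_K}$. Consequently
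$$\mathbb E_0(\bar Y-1)^2\le W^{-1/2}+e^{\rho_K}-1+\frac2{\varepsilon\log W}.$$
The last two bounds tend to zero as $K\to\infty$. □

### 5.2 A series test and the optimal constant

Let $J_k(b)$ be the total-variation distance between $k$ independent Bernoulli$(1/2+b)$ bits and $k$ fair bits, with $J_k=0$ for $k\le0$. For every $h\in\{0,1\}^n$,
$$d_{\rm TV}(P_{\ell,h,H},P_{0,h,H})=D_\ell(n,H):=J_{H-(\ell-n)_+}(b_\ell).\tag{8}$$
Indeed, future bits through date $\ell$ are fair under both laws, and the later bits can be recoded bijectively as independent match indicators. Compare Mesawi (2026, Lemma 7).

Fix a schedule. The distance $D_\ell(n,m_n)$ is nondecreasing in $n$ and tends to one. For $\theta\in(0,1)$, define the *deadline* of lag $\ell$ and the information available by then:
$$n_\ell(\theta)=\min\{n\ge1:D_\ell(n,m_n)>\theta\},\qquad I_\ell(\theta)=(n_\ell(\theta)-\ell)_+\,\kappa_\ell .$$
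A positive distance requires $n+m_n>\ell$, so the deadlines tend to infinity with $\ell$.

**Theorem 8 (Series test).** *Take any amplitudes $0<b_\ell\le1/8$ and any schedule. Let $R$ strongly merge under $P_0$, and let $0<\varepsilon<\min\{\tau,1-\tau\}$.*

*(a) Suppose $\sum_\ell e^{-(1-\varepsilon)I_\ell(\tau-\varepsilon)}<\infty$. At every level $\alpha$, some deterministic simultaneously safe selector has $H_n\ge m_n$ eventually, $P_0$-almost surely.*

*(b) Suppose $\sum_\ell e^{-(1+\varepsilon)I_\ell(\tau+\varepsilon)}=\infty$. Every fixed-date-safe selector at level $\alpha$ has $P_0(H_n\ge m_n\text{ eventually})\le\alpha$.*

*(c) Suppose $\sum_{\ell:\,n_\ell(\tau+\varepsilon)\le n}e^{-(1+\varepsilon)(n-\ell)_+\kappa_\ell}\to\infty$ as $n\to\infty$. Every fixed-date-safe selector at level $\alpha$ has $\limsup_nP_0(H_n\ge m_n)\le\alpha$.*

*Proof.* (a) Use $\theta=\tau-\varepsilon$. Since $I_\ell\to\infty$, there is $L$ with $2/(\varepsilon^2I_\ell)\le\alpha/2$ for all $\ell>L$. Reject lag $\ell$ permanently once $Z_\ell(n)\le\alpha/2$. For $\ell>L$, also reject it permanently at date $n_\ell$ if $\log Z_\ell(n_\ell)<(1-\varepsilon)I_\ell$. Approve $m_n$ when $d_0(X_{1:n},m_n)\le\varepsilon$ and every lag with $n_\ell\le n$ has been rejected. Otherwise abstain.

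No approval is an error under $P_0$. By (8), no approval before $n_\ell$ is an error under $P_\ell$. A later approval requires rejection of $\ell$. This has $P_\ell$-probability at most $\alpha$, by (7) and Ville's inequality (Ville, 1939) for the martingale $1/Z_\ell$.

Under $P_0$, Markov's inequality shows that lag $\ell>L$ survives its deadline with probability at most $e^{-(1-\varepsilon)I_\ell}$. By the Borel–Cantelli lemma, only finitely many lags survive their deadlines. Each survivor is rejected later, because $Z_\ell(n)\to0$. Strong merging now gives approval at all late dates.

(b) Use $\theta=\tau+\varepsilon$, and put $E_n=\{H_n\ge m_n,\ d_0(X_{1:n},m_n)\le\varepsilon\}$. If $n\ge n_\ell$, then $E_n$ entails an error under $P_\ell$. Hence
$$\mathbb E_0[Z_\ell(n)\mathbf 1_{E_n}]\le\alpha\qquad(n\ge n_\ell).\tag{9}$$
Fix $N$ and $\delta>0$, and let $E=\bigcap_{n\ge N}E_n$. Every tail of the series diverges. Lemma 7 therefore gives a prior on lags with $n_\ell\ge N$ such that $Y=\sum_\ell w_\ell Z_\ell(n_\ell)$ satisfies $\mathbb E_0|Y-1|\le\delta$. By (9),
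$$P_0(E)\le\mathbb E_0[Y\mathbf 1_E]+\delta\le\alpha+\delta .$$
Let $\delta\to0$ and $N\to\infty$, and use strong merging.

(c) Apply Lemma 7 with $t_\ell=(n-\ell)_+$ to the lags with $n_\ell(\tau+\varepsilon)\le n$. Averaging (9) gives $P_0(E_n)\le\alpha+o(1)$. Strong merging completes the proof. □

Now suppose that $b_\ell$ is nonincreasing and tends to zero. Let $\Phi$ be the standard normal distribution function, and put
$$z=\Phi^{-1}\Big(\frac{1+\tau}2\Big),\qquad x_\ell=\ell+\frac{\log\ell}{2b_\ell^2},\qquad\Lambda(x)=\min\{\ell:x_\ell>x\},\qquad\mathcal H(x)=\frac{z^2}{b_{\Lambda(x)}^2}.$$

**Corollary 9 (Optimal horizons).** *Let $R$ strongly merge under $P_0$, and fix $\alpha,\delta\in(0,1)$.*

*(a) Some simultaneously safe selector has $H_n\ge(1-\delta)\mathcal H((1-\delta)n)$ eventually, $P_0$-almost surely. Every fixed-date-safe selector satisfies*
$$P_0\{H_n\ge(1+\delta)\mathcal H((1+\delta)n)\text{ eventually}\}\le\alpha .$$

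*(b) For $b_\ell=\ell^{-\gamma}/8$,*
$$\mathcal H(n)\sim\begin{cases}64z^2n^{2\gamma},&0<\gamma<1/2,\\ 4\gamma z^2\,n/\log n,&\gamma\ge1/2.\end{cases}$$
*Some simultaneously safe selector has $\liminf_nH_n/\mathcal H(n)\ge1$ $P_0$-almost surely. Every fixed-date-safe selector has $\limsup_nP_0\{H_n\ge(1+\delta)\mathcal H(n)\}\le\alpha$.*

*Proof.* Suppose $b\to0$ and $b\sqrt k\to x\in(0,\infty)$. By the central limit theorem, the log-likelihood ratio of the two laws defining $J_k(b)$ tends to $N(\pm2x^2,4x^2)$ under these laws. Hence $J_k(b)\to2\Phi(x)-1$. Monotonicity in $k$ covers the limits $x=0$ and $x=\infty$, so
$$\sup_{k\ge0}\big|J_k(b)-2\Phi(b\sqrt k)+1\big|\to0\qquad(b\to0).\tag{10}$$

(a) Choose $0<\varepsilon<\delta$ with $2\Phi(z\sqrt{1-\delta})-1<\tau-\varepsilon$ and $2\Phi(z\sqrt{1+\delta})-1>\tau+\varepsilon$.

First take $m_n=\lceil(1-\delta)\mathcal H((1-\delta)n)\rceil$. If $(1-\delta)n<x_\ell$, then $m_nb_\ell^2\le(1-\delta)z^2+b_\ell^2$. For large $\ell$, (10) therefore gives $n_\ell(\tau-\varepsilon)\ge x_\ell/(1-\delta)$. Thus $I_\ell(\tau-\varepsilon)\ge(\log\ell)/(1-\delta)$, and Theorem 8(a) applies.

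Next take $m_n=\lceil(1+\delta)\mathcal H((1+\delta)n)\rceil$. If $(1+\delta)n\ge x_\ell$, then $m_nb_\ell^2\ge(1+\delta)z^2$. For large $\ell$, (10) gives $n_\ell(\tau+\varepsilon)\le\max\{\ell,\lceil x_\ell/(1+\delta)\rceil\}$. Thus $I_\ell(\tau+\varepsilon)\le(1+o(1))(\log\ell)/(1+\delta)$, and Theorem 8(b) applies.

(b) Here $x_\ell=\ell+32\ell^{2\gamma}\log\ell$. Write $\Lambda=\Lambda(n)$. For $\gamma<1/2$, we have $\Lambda\sim n$. For $\gamma\ge1/2$, we have $\Lambda=o(n)$ and $2nb_\Lambda^2\sim\log\Lambda\sim(\log n)/(2\gamma)$. This proves the asymptotic formula. Pooling the selectors of (a) along a sequence $\delta\to0$ gives the lower limit.

For the cap, apply Theorem 8(c) with $m_n=\lceil(1+\delta)\mathcal H(n)\rceil$ and a sufficiently small $\varepsilon$. If $\gamma<1/2$, the lags in $[n-n^\gamma,n]$ satisfy $m_nb_\ell^2\to(1+\delta)z^2$ and $(n-\ell)\kappa_\ell\to0$, uniformly. Their deadlines are at most $n$, and their contribution to the sum tends to infinity.

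If $\gamma\ge1/2$, choose $c>0$ with $(1+2c)^{2\gamma}<1+\delta$. By (10), the lags in $[(1+c)\Lambda,(1+2c)\Lambda]$ have deadlines at most $n$ for large $n$. Their contribution is at least
$$\Lambda^{1-(1+\varepsilon)(1+c)^{-2\gamma}+o(1)}\to\infty .\qquad\square$$

At $\gamma=1/2$ and $\tau=1/4$, Propositions 6 and 9 of Mesawi (2026) place the coefficient of $n/\log n$ between about $0.0005$ and $80$. Its optimal value is $2z^2\approx0.203$. If $R$ converges under every candidate, pooling with the selector of Theorem 4(b) adds expansion under every candidate at no cost in this rate.

**Remark 10 (Priors are needed in Theorem 3).** For large $k$ and $1\le\ell\le k/2$, let $P_{k,\ell}$ follow the lag-$\ell$ kernel with amplitude $c_k=\sqrt{(\log\log k)/k}$ through date $k$. Let it emit a one with probability $3/4$ at date $k+1$, and fair bits afterwards. Add $P_0$ to the class, and take $R=Q=P_0$ and $\tau=1/8$. Every $P_{k,\ell}$ has one-step distance $1/4$ from $R$ at date $k$. Lemma 7 gives $\omega_k(1)\to1$, so $\alpha_{\rm f}=1$.

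Point priors in (2) would instead give zero. For fixed $m$ and large $n$, only candidates with $n\le k<n+m$ have $m$-step distance above $\tau$. Their information $I$ at date $n$ tends to infinity uniformly. By (7), each has $\mathbb E_0\min\{m,Z\}\le8/I+me^{-I/2}\to0$.

## 6 History-dependent stationary families

Let $g_\ell:\{0,1\}^{\ell-1}\to(-1/2,1/2)$ be any function that is not identically zero. Let $P_\ell$ start with $\ell$ fair bits and continue by
$$P_\ell(X_{n+1}=X_{n+1-\ell}\mid\mathcal F_n)=\tfrac12+g_\ell(X_{n+2-\ell:n})\qquad(n\ge\ell).\tag{11}$$
A binary kernel $p$ of order $\ell$ preserves the uniform law on $\ell$-blocks exactly when $p(1\mid0u)+p(1\mid1u)=1$ for all words $u$ of length $\ell-1$. Thus (11) describes all positive stationary order-$\ell$ laws with uniform $\ell$-blocks, apart from $P_0$. They are ergodic. They are distinct for distinct $\ell$, because their $(\ell+1)$-blocks are not uniform.

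**Proposition 11.** *Let $R$ converge under $P_0$. Fixed-date-safe selectors expanding in $P_0$-probability exist for all $\tau,\alpha$ if and only if $2^{1-\ell}\sum_u|g_\ell(u)|\to0$.*

*Proof.* Let $p_\ell(\varepsilon)$ be the fraction of words $u$ with $|g_\ell(u)|>\varepsilon$. The stated condition is equivalent to $p_\ell(\varepsilon)\to0$ for every $\varepsilon$. A point prior gives $\Gamma_{0,\varepsilon}(\{\ell\})\ge p_\ell(\varepsilon)$.

Conversely, uniformity of the $\ell$-blocks gives $P_\ell\{\Delta_{\ell0}(X_{1:n})>\varepsilon\}\le p_\ell(\varepsilon)$ at every date. For every $L$, therefore,
$$\Gamma_{0,\varepsilon}(\{n\})\le\sup_{\ell>L}p_\ell(\varepsilon)+\sum_{\ell=1}^L\mathbb E_0\min\{1,Z_\ell(n)\}.$$
The finite sum tends to zero by Lemma 6. Apply Theorem 4(a). □

Simultaneous safety is sensitive to rare large biases. Fix $\beta\in(0,1/2)$. For $\ell\ge3$, choose integers $2\le r_\ell<\ell$ and amplitudes $0<b_\ell\le1/8$ such that $r_\ell\to\infty$ and $r_\ell b_\ell\to0$. The *triggered family* consists of $P_0$ and the laws (11) with
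$$g_\ell(u)=\begin{cases}\beta,&\text{if }u\text{ ends in the word }01^{r_\ell-1},\\ b_\ell,&\text{otherwise.}\end{cases}$$
The weak bias supplies evidence, and the certifier must collect enough of it before the trigger word appears. Put
$$\mu_\ell=2^{r_\ell+1}b_\ell^2,\qquad s_*=\inf\Big\{s>0:\sum_\ell e^{-s\mu_\ell}<\infty\Big\}\in[0,\infty].$$

**Theorem 12 (Separation of the critical levels).** *In the triggered family, let $\beta/2<\tau<\beta$, and let $R$ converge under every candidate. Then $\alpha_{\rm f}=0$ for $Q=P_0$. For both $Q=P_0$ and $Q=M$,*
$$\alpha_{\rm s}=1-e^{-s_*}.$$

For example, take $r_\ell=\ell-1$ and $b_\ell^2=c\,2^{-\ell}\log\ell$ for large $\ell$. Then $\alpha_{\rm s}=1-e^{-1/c}$. Every number in $(0,1)$ is thus the simultaneous critical level of a stationary ergodic Markov class whose fixed-date level is zero.

*Proof.* The average of $|g_\ell|$ is at most $b_\ell+2^{-r_\ell}$. Proposition 11 and Theorem 3(a) give $\alpha_{\rm f}=0$.

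Let $T_\ell$ be the first date $n\ge\ell$ at which the record ends in the trigger word. Let $P_\ell^\circ$ be the lag law with constant amplitude $b_\ell$, and let $Z_\ell^\circ$ be its likelihood ratio. The laws $P_\ell$ and $P_\ell^\circ$ agree on the record through $T_\ell$. For $s>0$, put
$$t_\ell=\lceil s2^{r_\ell}\rceil,\qquad n_\ell=\ell+t_\ell,\qquad I_\ell=t_\ell\kappa_\ell\sim s\mu_\ell .$$

*Waiting time.* A standard blocking argument gives
$$P_\ell^\circ(T_\ell>n_\ell)\to e^{-s}.\tag{12}$$
To verify this, write $r=r_\ell$ and $p=2^{-r}$. Since $rb_\ell\to0$, a specified future window spells the trigger with conditional probability $(1+o(1))p$, uniformly in the past. Two occurrences cannot overlap.

Divide $(\ell,n_\ell]$ into blocks of length $r^2$. By the Bonferroni inequalities, a full block contains an occurrence with conditional probability $(1+o(1))r^2p$, uniformly in the past. There are $(1+o(1))s/(r^2p)$ full blocks, so the probability that none contains an occurrence tends to $e^{-s}$. The other windows ending in $[\ell,n_\ell]$ number $O(t_\ell/r+r^2)=o(1/p)$. Each spells the trigger with probability $p$. This proves (12).

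*Impossibility below the level.* Let $\alpha<1-e^{-s_*}$. Choose $s<s_*$ with $\alpha+e^{-s}<1$, and $\varepsilon>0$ with $(1+\varepsilon)^2s<s_*$. Then $\sum_\ell e^{-(1+\varepsilon)I_\ell}=\infty$. For a simultaneously safe selector at level $\alpha$, put
$$E_N=\{H_n\ge1\text{ and }d_0(X_{1:n},1)<\beta-\tau\text{ for all }n\ge N\}.$$
Let $\ell\ge N$. On $E_N\cap\{T_\ell\le n_\ell\}$, the approval at $T_\ell$ is an error under $P_\ell$. The event of an error at $T_\ell\le n_\ell$ has the same probability under $P_\ell^\circ$ as under $P_\ell$. Hence
$$\mathbb E_0[Z_\ell^\circ(n_\ell)\mathbf 1_{E_N}]\le\alpha+P_\ell^\circ(T_\ell>n_\ell).$$
Average this inequality with priors from Lemma 7, supported on arbitrarily large lags and with $\delta\to0$. By (12), $P_0(E_N)\le\alpha+e^{-s}<1$ for every $N$. Almost-sure expansion under $P_0$ would force $P_0(E_N)\to1$, so it is impossible.

*Forecasts before the trigger.* If $n<T_\ell$ on the history $h$, then
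$$d_{\rm TV}(P_{\ell,h,H},P_{0,h,H})\le\beta/2+H(b_\ell+2^{-r_\ell}).\tag{13}$$
Indeed, stepwise coupling bounds the distance by $\sum_{t=n}^{n+H-1}\mathbb E_0[\Delta_{\ell0}(X_{1:t})\mid h]$. The term $t=n$ is at most $b_\ell$. A later occurrence of the trigger that begins within $h$ must begin at its last zero. It needs at least one more specified bit, so it has probability at most $1/2$. Each occurrence beginning after $h$ has probability $2^{-r_\ell}$.

*Construction above the level.* Let $\alpha>1-e^{-s_*}$. Choose $s>s_*$ and $\varepsilon,\delta>0$ with $1-e^{-s}+2\delta\le\alpha$ and $(1-\varepsilon)s>s_*$. Since $I_\ell\ge s\mu_\ell$, we have $\sum_\ell e^{-(1-\varepsilon)I_\ell}<\infty$ and $I_\ell\to\infty$. By (7) and (12), there is $L$ such that
$$P_\ell\{T_\ell>n_\ell,\ \log Z_\ell^\circ(n_\ell)\ge(1-\varepsilon)I_\ell\}\ge e^{-s}-\delta\qquad(\ell>L).\tag{14}$$
Here we used that this event has the same probability under $P_\ell$ and $P_\ell^\circ$.

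Call an index $\ell>L$ *dormant* before date $n_\ell$. From that date on, call it *dismissed* if $\log Z_\ell^\circ(n_\ell)<(1-\varepsilon)I_\ell$. All other indices, including zero, are *active*. Let
$$C_n=\{i:P_i(X_{1:n})\ge\delta M(X_{1:n})\}$$
be the likelihood confidence set used by Mesawi (2026). Approve the largest $H\in\{0,\dots,n\}$ such that

1. $d_i(X_{1:n},H)\le\tau$ for every active $i\in C_n$;
2. $d_0(X_{1:n},H)+\beta/2+H(b_\ell+2^{-r_\ell})\le\tau$ for every dormant $\ell\in C_n$.

By Ville's inequality, the true index stays in $C_n$ at all dates with probability at least $1-\delta$. This proves safety for indices at most $L$. For $\ell>L$, intersect with the event in (14). On the intersection $\ell$ is never dismissed. Condition 2 and (13) prevent errors while it is dormant, and condition 1 prevents them afterwards. The probability of any error is therefore at most $1-e^{-s}+2\delta\le\alpha$.

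Under $P_0$, Markov's inequality and the Borel–Cantelli lemma show that only finitely many indices are ever active. By Lemma 6, each nonzero one eventually leaves $C_n$ for good. The least dormant index tends to infinity, and $\beta/2<\tau$. Every fixed horizon therefore qualifies eventually.

A record of length $n$ contains at most $n/r_\ell$ triggers, so $Z_\ell(n)\le\exp\{n(2b_\ell+1/r_\ell)\}$. Under $P_j$ with $j\ne0$, Lemma 6 and $M\ge a_jP_j$ give $C_n\subseteq\{j\}$ eventually. The index $j$ is eventually not dormant. Convergence of $R$ again makes every fixed horizon qualify eventually.

The selector thus expands almost surely under every candidate. Together with the impossibility result, Theorem 3(b) identifies $\alpha_{\rm s}$ for both target laws. □

## 7 Related tasks and limits

The certification problem, the lag family, and the orders $n^{2\gamma}$ and $n/\log n$ are due to Mesawi (2026). The general sufficient condition in that paper, Theorem 16, requires singular candidates and bounds that hold on all histories. Its general obstruction, Theorem 17, requires individual candidates whose prefix laws equal that of $P_0$. Theorems 3 and 4 remove these restrictions. Remark 10 shows that comparing one candidate at a time can miss an obstruction entirely.

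Using convex hulls to characterize tests goes back to Le Cam and Kraft (Kraft, 1955). Larsson, Ramdas, and Ruf (2026) give the general fixed-sample form. Theorem 3(a) applies this classical idea to the part of each candidate law on which the forecast is wrong. The simultaneous result also needs the frozen process (3) and the compact set (5), which carries almost-sure expansion through the minimax step. Ramdas (2026) characterizes power-one sequential tests in iid models. There a hypothesis is true or false once and for all. Here the correctness of an approval depends on the history, and one successful test does not end the task.

Lattimore, Hutter, and Sunehag (2013) give time-uniform confidence bounds for the one-step error of a Bayesian mixture over a countable dependent class. Their bounds involve the prior weight of the unknown truth, and their application to prediction with abstention concerns finite classes. Santhanam, Anantharam, and Szpankowski (2022) and Wu and Santhanam (2021) characterize other data-derived guarantees for iid classes.

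The truncated second-moment method in Lemma 7 is standard in detection theory (Ingster and Suslina, 2003). The cycle expansion is Mesawi's. The count by largest vertex, the absence of cycles for short observation times, and the unequal weights let it handle arbitrary amplitudes and deadlines.

The selectors of Theorems 3 and 4 come from a minimax argument, and no computational bound is claimed for them. The selectors of Theorems 8 and 12 are explicit.

**Open problems.** Theorem 3(b) does not decide the single level $\alpha=\alpha_{\rm s}$. The series test leaves an arbitrarily small slack $\varepsilon$, so it determines the leading constant of the horizon but not its second-order term. Mesawi's second question, on polynomial-time evaluation of the ideal selector, is not addressed here.
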